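# On confidence intervals for eigenvectors and precision matrices under arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether individual entries of the eigenvectors of a covariance matrix, and of its inverse, admit confidence intervals when nothing is assumed beyond the existence of the covariance. Taken literally this is impossible, because a sample of size $n$ can miss a fraction of the population of order $1/n$. We show that this is the only obstruction. Let the intervals refer to the population with a fraction $\epsilon$ removed. If $\epsilon=c/n$ with $c<\log(1/\delta)$, intervals of level $1-\delta$ cannot be consistent for eigenvector entries or nonzero precision entries, even on Gaussian data. At $\epsilon=\log(1/\delta)/n$ we construct simultaneous intervals that are valid for every distribution, sample size and dimension. On sub-exponential data, with an eigengap in the eigenvector case, they asymptotically have the length of the classical Wald intervals once $n$ exceeds the dimension by a polylogarithmic factor. For eigenvectors the effective rank replaces the dimension. The computation is nearly linear in $n$.

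**Keywords:** confidence intervals, eigendecomposition, precision matrix, distribution-free inference, trimming

## 1 Introduction

A principal component is interpreted through the entries of an eigenvector of the covariance matrix $\Sigma$. The edges of a partial correlation graph are read from the entries of the precision matrix $\Theta=\Sigma^{-1}$. Given i.i.d. observations $X_1,\dots,X_n\in\mathbb R^p$ from an unknown law $P$, we would like error bars for both.

Popordanoska, Tiulpin, Bounliphone and Blaschko (2022) set a demanding standard for such error bars: they should require only that $\Sigma$ exists, and their cost should be linear in $n$. Their construction propagates a bound on $\|\hat\Sigma-\Sigma\|$ through the eigenvalue-eigenvector identity (Denton et al., 2022) and through matrix inversion. It leaves the goal open in two respects. The bound is derived from a central limit theorem that needs fourth moments. The authors also report that informative intervals need a sample size exponential in $p$.

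Some concession is unavoidable, since an event too rare to appear in the sample can dominate $\Sigma$ (Bahadur and Savage, 1956). The usual concession is a moment assumption, which the data cannot confirm. We instead allow the target to ignore a small fraction $\epsilon$ of the population, and we determine how small $\epsilon$ can be.

After reviewing earlier work, we prove three results.

1. The critical fraction is $\log(1/\delta)/n$. Below it, valid intervals cannot be consistent. Above it, they can be consistent whenever the covariance exists (Theorem 1).
2. At the critical fraction itself, an explicit procedure has simultaneous finite-sample coverage for every $P$, $n$ and $p$ (Theorem 2). It checks a few diagnostics and reports bias-corrected Wald intervals if they pass. This is our main result.
3. This protection costs nothing to first order. For light-tailed laws the diagnostics pass and the intervals have the efficient length, in dimension up to $n/\mathrm{polylog}(np)$ (Theorem 3).

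## 2 Related work

Our results draw on work about eigenvectors, about precision matrices, and about inference without assumptions.

For eigenvectors, the fixed-dimensional theory goes back to Anderson (1963). Koltchinskii, Löffler and Nickl (2020) obtained efficient intervals for Gaussian data of effective rank $o(n)$. Koltchinskii (2025) reduced the bias of smooth functionals of Gaussian covariances by combining plug-in estimators at several sample sizes. Koltchinskii and Li (2026) treated more general models under moment conditions.

For precision matrices, Wasserman, Kolar and Rinaldo (2014) gave intervals that need neither normality nor sparsity when $p$ grows slowly. The closest result to our Theorem 3 is that of Chang and Kuchibhotla (2026), who prove asymptotic normality of a debiased estimator when $p\log^2 n=o(n)$ under fourth-moment conditions. A sample size of order $p$ is necessary even for Gaussian data (Eldan, 2015). In all the constructions above, coverage is guaranteed only within a class of laws with controlled tails. Theorem 2 has no such class.

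Without assumptions, one-sided bounds are sometimes available (Donoho, 1988). The risk bounds of Müller, Luo and Barber (2025), applied to linear predictors, bound $\Theta_{jj}$ from above, but they cannot locate an eigenvector entry or separate $\Theta_{jk}$ from zero. Romano and Wolf (2000) combined finite-sample validity with asymptotic efficiency for the mean of a variable with known bounds. The fraction $\log(1/\delta)/n$ is familiar from tolerance limits (Wilks, 1941) and trimmed means (Lugosi and Mendelson, 2021).

We borrow several ideas. Theorem 1 quantifies the argument of Bahadur and Savage and pairs it with that of Wilks. Our estimator is a split-sample jackknife (Quenouille, 1956; Dhaene and Jochmans, 2015; Koltchinskii, 2025). Spacing its nodes so that the weights stay bounded is a device from numerical extrapolation; see Low, Kliuchnikov and Wiebe (2019). Lemma 2 is a measure-theoretic form of the folklore fact that a dense hypergraph contains a subhypergraph of large minimum degree. The new step is to use that fact to turn diagnostics computed on a sample into almost sure bounds for a trimmed population.

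## 3 What the existence of the covariance allows

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_r$ for the $L^r$ norm, and $\|u\|_M=(u^TMu)^{1/2}$. The parameters are of two types:

- **(E)** $\theta(A)=e_j^Tv_i(A)$, where $v_i(A)$ is a unit eigenvector for the $i$th largest eigenvalue $\lambda_i(A)$, which must be simple;
- **(P)** $\theta(A)=(A^{-1})_{jk}$, where $A$ must be invertible.

We write $\theta(P)$ for the value at the covariance of $P$. Each eigenvector is understood up to one overall sign.

### 3.1 Trimmed populations

**Definition 1.** An *$\epsilon$-trimming* of $P$ is a conditional law $P_G=P(\,\cdot\mid G)$ with $P(G)\ge1-\epsilon$. A procedure either returns a closed interval for each parameter in a given list, or abstains. Abstaining counts as returning $\mathbb R$ and as covering. The procedure is *$(\delta,\epsilon)$-valid* if every $P$ with a covariance has a nonrandom $\epsilon$-trimming $P^*$ such that, with probability at least $1-\delta$ under $P^n$, every interval covers its $\theta(P^*)$.

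Mass may be removed but never added. Hence the target barely moves unless the tails are heavy.

**Lemma 1.** *Let $P$ have mean $\mu$ and satisfy $\|u^T(X-\mu)\|_q\le K\|u\|_\Sigma$ for all $u$, where $q>2$ and $K\ge 1$. If $\beta=K^2\epsilon^{1-2/q}\le1/4$, the covariance of every $\epsilon$-trimming lies between $(1-2\beta)\Sigma$ and $(1+2\beta)\Sigma$.*

*Proof.* Let $\xi=u^T(X-\mu)$ have variance one. Hölder's inequality gives $E\xi^2 1_{G^c}\le\beta$, and $\epsilon\le\beta$. Under $P_G$ the second moment of $\xi$ therefore lies in $[1-\beta,(1-\epsilon)^{-1}]$. Its squared mean is at most $\epsilon\beta/(1-\epsilon)^2\le\beta$. ∎

### 3.2 The critical fraction

**Theorem 1.** *Let $p\ge2$.*

*(a) Let $\mathcal C$ be a $(\delta,\epsilon)$-valid interval. Take any $t\in[0,1]$ in case (E), and $t=0$ in case (P). For every $P$ with a covariance,*
$$P^n(t\in\mathcal C\text{ or }-t\in\mathcal C)\ \ge\ 1-\delta(1-\epsilon)^{-n}.$$

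*(b) Fix $p$ and $c>\log(1/\delta)$. There are $(\delta,c/n)$-valid intervals that shrink almost surely to $\theta(P)$ whenever $P$ has a covariance at which $\theta$ is defined.*

For $\epsilon=c/n$ the bound in (a) tends to $1-\delta e^c$, which is positive exactly when $c<\log(1/\delta)$. For $\epsilon=0$, an interval for a precision entry excludes zero with probability at most $\delta$, whatever $P$ is.

*Proof.* (a) Let $\Gamma$ have eigenvalues $\gamma^p>\dots>\gamma$, with $\gamma$ large. In case (E), choose its eigenvectors so that $\theta(\Gamma)=t$. Fix $\epsilon'\in(\epsilon,1)$ and put $P'=(1-\epsilon')P+\epsilon'N(0,\Gamma)$.

An $\epsilon$-trimming of $P'$ keeps a set of $N(0,\Gamma)$-measure at least $\phi=1-\epsilon/\epsilon'$. A standard normal variable falls within $\phi/2$ of any given point with probability at most $\phi/2$. The trimmed covariance $\Sigma^*$ thus satisfies $(\epsilon'\phi^3/8)\Gamma\preceq\Sigma^*\preceq C\Gamma$, with $C$ independent of $\gamma$ and of the trimming.

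It follows that $(\Sigma^*)^{-1}\to0$ as $\gamma\to\infty$. Moreover $v=v_i(\Sigma^*)$ satisfies $v^T\Gamma v=O(\lambda_i(\Gamma))$ and $v^T\Gamma^{-1}v=O(1/\lambda_i(\Gamma))$, which forces $v\to\pm v_i(\Gamma)$. In both cases $|\theta(\Sigma^*)|\to t$. Since $(P')^n\ge(1-\epsilon')^nP^n$, the interval misses $\pm\theta(\Sigma^*)$ with $P^n$-probability at most $\delta(1-\epsilon')^{-n}$. Let $\gamma\to\infty$ and then $\epsilon'\downarrow\epsilon$.

(b) Put $Z=(1,X)$, $\hat S=n^{-1}\sum Z_lZ_l^T$ and $\hat r=\max_l\|Z_l\|$. Let $r_0$ be the $(1-c/n)$-quantile of $\|Z\|$. Set $G=\{\|Z\|\le r_0\}$, $S=E[ZZ^T1_G]$ and $\delta'=\delta-e^{-c}$.

We have $\hat r\ge r_0$ with probability at least $1-e^{-c}$. Apply Chebyshev's inequality to the observations in $G$, and Markov's inequality to the number outside $G$. With probability at least $1-\delta$,
$$\|\hat S-S\|_F\le \hat r\sqrt{\frac{2\operatorname{tr}S}{n\delta'}}+\frac{2c\,\hat r^2}{n\delta'}.$$
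The covariance of $P_G$ is a continuous function of $S$. Report the smallest closed interval containing the values of $\theta$ over all $S\succeq0$ that satisfy this inequality, and abstain if one of them is undefined. Finite second moments give $\hat r^2/n\to0$ almost surely, so the region shrinks to $EZZ^T$. ∎

## 4 Bounding the entries of the eigenvectors and of the precision matrix

The intervals in Theorem 1(b) are far too long in high dimension. If we know only that $\|X\|^2=O(p)$, an unseen mass $1/n$ can still move $\theta$ by $p/n$. To reach $n^{-1/2}$ we must also trim in the directions to which $\theta$ is sensitive. Those directions are unknown, and they depend on the trimming. This section resolves that circularity.

### 4.1 The procedure

Both types of parameter have a derivative of the form $D\theta(A)[E]=u_1(A)^TEu_2(A)$. We also associate to each a reference matrix $M$ and a scale $w$.

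| | $u_1(A)$ | $u_2(A)$ | $M(A)$ | $w(A)$ |
|---|---|---|---|---|
| (E) | $(\lambda_i(A)I-A)^+e_j$ | $v_i(A)$ | $\lambda_1(A) I$ | $1$ |
| (P) | $-A^{-1}e_j$ | $A^{-1}e_k$ | $A$ | $\sqrt{(A^{-1})_{jj}(A^{-1})_{kk}}$ |

We call the projections of a centred observation on $u_1$ and $u_2$ its *scores*. For a block $B$ of observations, $\bar X_B$ and $\hat\Sigma_B$ denote its mean and covariance, with divisor $|B|$. Without a subscript they refer to the whole sample. Block eigenvectors are oriented to agree with those of $\hat\Sigma$.

**Algorithm 1.** The inputs are a list of $N\le p^2$ parameters of one type, a level $\delta\in[n^{-1/2},1/2]$, an integer $L\ge\max\{2,\log(np)\}$, and a number $\tau\ge1$. Put $\kappa=L^{-C_0}$ and $\eta=\kappa^2/\tau^2$, where $C_0$ is an absolute constant.

1. Let $\hat M=M(\hat\Sigma)$. Abstain unless $\hat M$ is invertible and
$$\max_l\,(X_l-\bar X)^T\hat M^{-1}(X_l-\bar X)\le\eta n.\tag{1}$$
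In case (E), also abstain unless each relevant eigenvalue of $\hat\Sigma$ is at distance at least $\|\hat\Sigma\|/L$ from all the others.
2. For each $m=1,\dots,2L$, cut the sample into $2m^2$ consecutive blocks of size $b_m=\lfloor n/(2m^2)\rfloor$, ignoring any remainder. Abstain unless, for every block $B$, every parameter is defined at $\hat\Sigma_B$ and satisfies
$$|u_\nu(\hat\Sigma_B)^T(X_l-\bar X_B)|\le\tau\,\|u_\nu(\hat\Sigma_B)\|_{\hat M}\qquad(l\notin B,\ \nu=1,2).\tag{2}$$
3. Let $\bar\theta_m$ be the average of $\theta(\hat\Sigma_B)$ over the blocks of size $b_m$. Set
$$\hat\theta=\sum_{m=1}^{2L}c_m\bar\theta_m,\qquad c_m=\prod_{k\ne m}\frac{b_m}{b_m-b_k}.$$
4. Let $B,B'$ be the two blocks of size $b_1$. Let $\hat s$ be the sample standard deviation of $\prod_{\nu=1,2}u_\nu(\hat\Sigma_B)^T(X_l-\bar X_B)$ over $l\in B'$. With $\hat w=w(\hat\Sigma)$ and $z=\Phi^{-1}(1-\delta/(2N))$, report
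$$\hat\theta\pm\frac z{\sqrt n}\Big(\hat s+\frac{\hat s+\hat w}{L}\Big).\tag{3}$$

The cost is $(n+p)p^2$ times a power of $L$.

**Theorem 2.** *There is an absolute constant $C_0$ such that Algorithm 1 is $(\delta,\log(1/\delta)/n)$-valid for all $n$, $p$ and all admissible inputs.*

The proof takes the rest of the section. We write $a\lesssim b$ when $a\le L^Cb$ for an absolute constant $C$ that does not depend on $C_0$. We choose $C_0$ last, so that each quantity shown to be $\lesssim\kappa$ is at most $L^{-10}$. Note that $\sqrt\eta\le\kappa$.

The quadratic form in (1) has average at least one over $l$, so the algorithm always abstains if $\eta n<1$. We may therefore assume $n\ge1/\eta\ge L^{2C_0}$. In particular $n$ and $L$ exceed any given absolute constant, and $n\lesssim b_m$ for all $m$.

### 4.2 The core of an event

**Lemma 2.** *For every measurable $\mathcal E\subset(\mathbb R^p)^n$ and $\alpha>0$ there is a measurable set $G$, which we call the core, with the following properties.*

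*(i) $P^n(\mathcal E\setminus G^n)\le n\alpha$.*

*(ii) If $G\neq\emptyset$, then $P(G)>0$ and $P_G^n(\mathcal E)\ge\alpha$.*

*(iii) Every $x\in G$ has a position $l$ such that the sample with $X_l=x$, and with the other points i.i.d. from $P_G$, lies in $\mathcal E$ with probability at least $\alpha$.*

*Proof.* Let $f$ be the average of $1_{\mathcal E}$ over all permutations of the sample. Start from $G_0=\mathbb R^p$ and define
$$G_{k+1}=\Big\{x\in G_k:\int_{G_k^{n-1}}f(x,\cdot)\,dP^{n-1}\ge\alpha\Big\},\qquad G=\bigcap_kG_k.$$
By symmetry and a union bound, the integral of $f$ over $G_k^n\setminus G_{k+1}^n$ is at most $n\alpha P(G_k\setminus G_{k+1})$. Summing over $k$ gives (i).

For $x\in G$, dominated convergence gives $\int_{G^{n-1}}f(x,\cdot)\,dP^{n-1}\ge\alpha$. Thus $P(G)>0$, and replacing $P$ by $P_G$ only increases the integral. Integrating over $x$ gives (ii). Since $f$ averages over the positions of $x$, we also get (iii). ∎

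We apply the lemma with $\alpha=n^{-4}$ to the event $\mathcal E$ that the algorithm does not abstain. In Sections 4.3–4.5 the core is nonempty, the observations are drawn from $P_G$, and $\Sigma$ denotes the covariance of $P_G$.

By (ii), $M(\Sigma)$ is invertible. The procedure is equivariant under translation and scaling, and under all invertible linear maps in case (P). We may thus assume that $EX=0$ and $M(\Sigma)=I$, so that $\|\Sigma\|=1$. In case (P) we also divide $\theta$ and $\hat w$ by $w(\Sigma)$. The parameter then becomes $a^TA^{-1}a'$ for unit vectors $a,a'$.

### 4.3 The covariance matrix on the core

**Lemma 3.** *Every $x\in G$ satisfies $\|x\|^2\le R:=64\eta n$.*

*Proof.* Fix a nonzero $x\in G$ and consider the sample in Lemma 2(iii). Put $Y_k=X_k$ in case (E), and $Y_k=x^TX_k/\|x\|$ in case (P). Let $\Lambda=\|n^{-1}\sum_kY_kY_k^T\|$, and let $\Lambda'$ be the same norm with the term of $x$ omitted.

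We have $\|\bar Y\|^2\le\Lambda$, and (1) gives $\|Y_k-\bar Y\|^2\le\eta n\Lambda$. Hence $\max_k\|Y_k\|^2\le4\eta n\Lambda$ on $\mathcal E$. This implies $\Lambda\le\Lambda'+4\eta\Lambda$, and so
$$\max_k\|Y_k\|^2\le8\eta n\Lambda'\quad\text{on }\mathcal E.\tag{4}$$

We use the matrix Chernoff inequality (Tropp, 2012) in the following form. Suppose independent positive semidefinite matrices of order at most $p$ have norm at most $h$, and the mean of their sum has norm at most one. Then for $t\ge e$ the sum has norm above $t$ with probability at most $p(e/t)^{t/h}$.

On $\mathcal E\cap\{t<\Lambda'\le2t\}$, every summand of $\Lambda'$ has norm at most $16\eta t$ by (4). Applying the inequality to the summands truncated at this level bounds the probability of that event by $p(e/t)^{1/(16\eta)}$. The sum of these bounds over $t=8,16,\dots$ is less than $\alpha$. Some outcome in $\mathcal E$ therefore has $\Lambda'\le8$, and (4) proves the claim. ∎

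The matrix Bernstein inequality (Tropp, 2012) now applies to the vectors $(1,X_l)$. For $t\le1$, their empirical second moment matrix over $b$ points deviates from its mean by more than $t$ with probability at most $2(p+1)e^{-bt^2/(4R+4)}$. Hence there is a number $\zeta$ with $\sqrt\eta\le\zeta\lesssim\sqrt\eta$ such that
$$\Omega_B=\{\|\hat\Sigma_B-\Sigma\|+\|\bar X_B\|\le\zeta\}\quad\text{has probability at least }1-e^{-L^3}\tag{5}$$
for every fixed index set $B$ of size at least $b_{2L}$. In case (E), Lemma 2(ii), (5) and Weyl's inequality show that each relevant eigenvalue of $\Sigma$ has gap at least $1/(2L)$.

Fix one parameter and put $U=(u_1,u_2)\in\mathbb R^{p\times2}$. Let $\mathcal B$ be the ball of symmetric matrices of radius $\rho=1/(100L)$ about $\Sigma$. On $\mathcal B$ we orient eigenvectors to agree with a fixed $v_i(\Sigma)$. On the events (5), this differs from the orientation in the algorithm by one overall sign.

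**Lemma 4.** *The function $\theta$ extends holomorphically to the complex ball of radius $\rho$ about $\Sigma$, where $|\theta|\le2$. For $A\in\mathcal B$ we have $\|U(A)\|\lesssim1$. There is also a linear map $\mathcal L_A$ on $\mathbb R^{p\times2}$, of norm $\lesssim1$, such that for all $A'=A+E\in\mathcal B$,*
$$\|U(A')-U(A)-\mathcal L_A(EU(A'))\|\lesssim\|EU(A')\|^2.\tag{6}$$

The proof is in Appendix A. Exchanging $A$ and $A'$ in (6) gives
$$\|U(A')-U(A)\|\lesssim\|EU(A)\|.\tag{7}$$
For the analysis we set $\theta$, $U$ and $\mathcal L$ to zero outside $\mathcal B$.

### 4.4 The scores on the core

Fix a block $X_1,\dots,X_b$, with covariance $A$, mean $\bar X_B$ and event $\Omega=\Omega_B$. Put $r=4L$. By (5), a variable bounded by $2n^2$ has $L^r$ norm at most $n^{-3}$ on $\Omega^c$. Appendix B proves the following moment inequality.

**Lemma 5.** *Let $Z$ be a symmetric function of $X_1,\dots,X_b$, and let $Z'$ be a function of $X_2,\dots,X_b$, both bounded by $n^2$. Suppose that on $\Omega$*
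$$|Z-Z'|\le\Xi\,(1+\|W^TX_1\|),$$
*where $\Xi\ge0$ is a random variable and $W$ is a matrix depending only on $X_2,\dots,X_b$, with $\|W\|_F\lesssim1$. Then $\|Z-EZ\|_r\lesssim\sqrt n\,\|\Xi\|_r+n^{-2}$.*

The next proposition is the key step. Each point of the core passes check (2) with probability at least $n^{-4}$. Concentration upgrades this to a moment bound. The fluctuations are controlled by a small multiple of the very quantity being bounded, so the argument closes.

**Proposition 1.** *For each block size, $T:=\sup_{x\in G}\big\|\,\|U(A)^Tx\|\,\big\|_r\lesssim\tau$.*

*Proof.* By Lemmas 3 and 4, $T$ is finite. Put
$$y=X_1-\bar X_B,\qquad A^-=A-\frac{yy^T}{b-1},\qquad A_t=A^-+\frac{t\,yy^T}{b-1},\qquad\sigma=1+\|U(A^-)^TX_1\|.$$
The matrix $bA^-$ is the centred scatter matrix of $X_2,\dots,X_b$, so it does not depend on $X_1$. On $\Omega$, the segment $(A_t)_{0\le t\le1}$ lies within $2\zeta$ of $\Sigma$, and $\|U(A^-)^Ty\|\le\sigma$. Then (7) gives
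$$\|(U(A_t)-U(A^-))^Tx\|\lesssim\frac{\|x\|\,\|y\|\,\sigma}{b}\lesssim\eta\sigma\qquad\text{whenever }\|x\|\le2\sqrt R.\tag{8}$$
In particular $\|U(A_t)^Ty\|\le2\sigma$.

Let $\tilde X\sim P_G$ be independent of the block. The variable $1+\|U(A^-)^T\tilde X\|$ has the law of $\sigma$. By (8), on $\Omega$ it is at most $1+\|U(A)^T\tilde X\|+\sigma/2$. Taking norms,
$$\|\sigma\|_r\le2T+4.\tag{9}$$

Fix $x\in G$ and $\nu\in\{1,2\}$. Put $Z=x^Tu_\nu(A)$, $Z'=x^Tu_\nu(A^-)$ and $W_0=\mathcal L_{A^-}^*(xe_\nu^T)/\sqrt R$. Apply (6) with base point $A^-$. On $\Omega$,
$$|Z-Z'|\lesssim\frac{\sqrt R}{b}\,\sigma\|W_0^Ty\|+\frac{R^{3/2}\sigma^2}{b^2}\lesssim\frac{\sqrt R\,\sigma}{b}\big(\|W_0^TX_1\|+\sigma\big).$$
Lemma 5 with $W=(W_0,U(A^-))$, together with (9), yields
$$\|Z-EZ\|_r\lesssim\sqrt\eta\,(T+1).\tag{10}$$

Now consider the sample of Lemma 2(iii) for this $x$. There are at least two blocks of size $b$, so one of them omits $x$ and is i.i.d. from $P_G$. By (5), with probability at least $\alpha/2$ this block satisfies both (2) and $\Omega_B$, and $\|\hat M\|\le3$. On that event $|Z|\lesssim\tau$.

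Since $(2/\alpha)^{1/r}\le2e$, we conclude that $|EZ|\lesssim\tau+\|Z-EZ\|_r$. Combining this with (10) and taking the supremum over $x$ gives $T\lesssim\tau+\sqrt\eta\,(T+1)$. The last term can be absorbed into the left side. ∎

### 4.5 A linear expansion

Let $\bar U=(\bar u_1,\bar u_2)$ be the expectation of $U(A)$ for block size $b_1$. Define
$$\psi(x)=(\bar u_1^Tx)(\bar u_2^Tx),\qquad s^2=\operatorname{Var}\psi(X),\qquad S_n=n^{-1/2}\sum_{l=1}^n(\psi(X_l)-E\psi).$$
By (5), (7), Lemma 3 and Proposition 1,
$$\|\bar U-U(\Sigma)\|\lesssim\sqrt\eta,\qquad\sup_{x\in G}\|\bar U^Tx\|\lesssim\tau,\qquad\sup_{x\in G}|\psi(x)|\lesssim\tau\sqrt R\lesssim\kappa\sqrt n.\tag{11}$$

**Proposition 2.** *With $P_G^n$-probability at least $1-1/n$, either the algorithm abstains or every parameter satisfies*
$$|\sqrt n(\hat\theta-\theta(\Sigma))-S_n|+|\hat s-s|+|\hat w-1|\lesssim\kappa.$$

*Proof.* *Weights.* Put $d=2L$. Without rounding of the block sizes we would have
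$$|c_m|=\prod_{k\ne m}\frac{k^2}{|k^2-m^2|}=\frac{2\,(d!)^2}{(d-m)!\,(d+m)!}\le2.$$
Rounding changes each factor by a relative amount $O(d^3/n)$, so $|c_m|\le3$. The $c_m$ are Lagrange weights: $\sum_mc_mg(1/b_m)=g(0)$ for every polynomial $g$ of degree below $d$.

*Bias.* Let $\theta_L$ be the Taylor polynomial of $\theta$ at $\Sigma$ of degree $L$. By Lemma 4 and Cauchy's estimate, the $k$th Taylor term is at most $2(\|A-\Sigma\|/\rho)^k$ in absolute value. Thus $|\theta(A)-\theta_L(A)|\le4e^{-3L}$ on $\Omega$. Everywhere it is at most $6n^L\le6e^{L^2}$. By (5), $|E\theta(A)-E\theta_L(A)|\le n^{-2}$.

Next, $\theta_L(A)$ is a polynomial of degree at most $2L$ in the block average of the centred vector $(X,XX^T-\Sigma)$. Its constant term is $\theta(\Sigma)$. The expectation of a monomial of degree $k\ge1$ in such averages is a polynomial in $1/b$, of degree at most $k-1$ and without constant term. The weights cancel all these contributions, so
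$$|E\hat\theta-\theta(\Sigma)|\le6L/n^2.$$

*Fluctuations.* In the notation of Proposition 1, let
$$Z=\theta(A)-\frac1b\sum_{l=1}^b\psi(X_l),\qquad Z'=\theta(A^-)-\frac1b\sum_{l=2}^b\psi(X_l).$$
On $\Omega$,
$$Z-Z'=\frac1{b-1}\int_0^1(u_1(A_t)^Ty)(u_2(A_t)^Ty)\,dt-\frac{\psi(X_1)}b.$$
Put $W_1=\eta^{-1/2}(U(A^-)-\bar U)\,1\{\|A^--\Sigma\|\le2\zeta\}$. Then $\|W_1\|_F\lesssim1$ by (7) and (11). By (5) and (8),
$$\|U(A_t)^Ty-\bar U^TX_1\|\lesssim\sqrt\eta\,(\sigma+\|W_1^TX_1\|).$$
Each of the two vectors on the left has norm $\lesssim\sigma+\tau$. Also $|\psi|/b\lesssim\tau\sqrt\eta$. Consequently
$$|Z-Z'|\lesssim\frac{\sqrt\eta\,(\sigma+\tau)}b\,(\sigma+\|W_1^TX_1\|).$$
Lemma 5 with $W=(W_1,U(A^-))$, together with (9) and Proposition 1, gives $\|Z-EZ\|_r\lesssim\kappa/\sqrt n$.

Average this bound over the blocks and sum with the weights $c_m$. Each block size ignores at most $2d^2$ observations, and by (11) restoring them costs $\lesssim\kappa/\sqrt n$. Hence
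$$\|\sqrt n(\hat\theta-\theta(\Sigma))-S_n\|_r\lesssim\kappa.$$
Markov's inequality gives the first bound outside an event of probability $e^{-r}\le(np)^{-4}$.

*Standard error.* Work on $\mathcal E$ and on the events (5). By (2) and (11), the product in step 4 differs from $\psi(X_l)$ by
$$\lesssim\tau\big(\|(U(\hat\Sigma_B)-\bar U)^TX_l\|+\sqrt\eta\big).$$
The root mean square of this bound over $B'$ is $\lesssim\tau\sqrt\eta=\kappa$.

For $b$ i.i.d. variables with range of length $h$, the sample and population standard deviations differ by at most $h\sqrt{2r/(b-1)}$ with probability at least $1-2e^{-r}$ (Maurer and Pontil, 2009). For $\psi$ this difference is $\lesssim\kappa$ by (11). The bound on $\hat w$ follows from (5). A union bound over parameters and blocks completes the proof. ∎

### 4.6 Proof of Theorem 2

Put $\epsilon=\log(1/\delta)/n$. Suppose first that $P(G)<1-\epsilon$. By Lemma 2(i),
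$$P^n(\mathcal E)\le(1-\epsilon)^n+n^{-3}\le\delta e^{-n\epsilon^2/2}+n^{-3}\le\delta.$$
The algorithm then abstains with probability at least $1-\delta$, and we take $P^*=P$.

Otherwise take $P^*=P_G$. Every subevent of $\mathcal E$ has $P^n$-probability at most $n^{-3}$ plus its $P_G^n$-probability. On the event of Proposition 2, interval (3) can miss only if
$$|S_n|>z\big((1+1/L)s+1/(4L)\big).\tag{12}$$
Here $2/3\le z\le2\sqrt L$, and by (11) the summands of $S_n$ are bounded by $L^{-10}$.

If $s\le L^{-3}$, Bernstein's inequality bounds the probability of (12) by $e^{-L^3}\le\delta/(2N)$.

If $s>L^{-3}$, we use Cramér's theorem in the form due to Feller (1943). For a sum $S$ of independent centred variables bounded by $\lambda s$, where $s^2=\operatorname{Var}S$, it gives absolute constants $c,C$ such that
$$\Pr(S>xs)\le(1-\Phi(x))\,e^{C(1+x^3)\lambda}\qquad(0<x\le c/\lambda).$$
Take $\lambda=L^{-7}$ and $x=z(1+1/L)$. Since $1-\Phi(x)\le e^{-z^2/L}(1-\Phi(z))$, the probability of (12) is at most $(\delta/N)(1-1/(5L))$.

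The total probability of a miss is therefore at most $\delta(1-1/(5L))+n^{-1}+n^{-3}\le\delta$. ∎

Because the core is nonrandom, the two cases are alternatives about $P$, and $\delta$ need not be divided between them. This is why the critical fraction and the normal quantile can be attained together.

## 5 Length of the intervals and testing

### 5.1 Rate of convergence

We return to $\mu$ and $\Sigma$ as the mean and covariance of $P$. Define
$$\psi_P(x)=\prod_{\nu=1,2}u_\nu(\Sigma)^T(x-\mu),\qquad s_P^2=\operatorname{Var}\psi_P(X),\qquad p_{\rm eff}=\operatorname{tr}(M(\Sigma)^{-1}\Sigma).$$
After centring, $\psi_P$ is the influence function of $\theta$, so $s_P^2$ is the usual efficient variance. The quantity $p_{\rm eff}$ is $p$ in case (P) and the effective rank in case (E).

**Theorem 3.** *Fix $\delta$, $K$ and $q_0>4$. Let $P$, $p$, the list and $q$ depend on $n$, with $q_0\le q\le L=\lceil\log(np)\rceil$. Assume that $\Sigma\succ0$ and*
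$$\|u^T(X-\mu)\|_k\le Kk\,\|u\|_\Sigma\quad(u\in\mathbb R^p,\ 2\le k\le q),\qquad p_{\rm eff}\le\frac{n}{(nN)^{4/q}L^{2C_0+9}}.$$
*In case (E), assume that the relevant gaps are at least $\|\Sigma\|/K$. Run Algorithm 1 with $\tau=L^2(nN)^{1/q}$, and write $w=w(\Sigma)$.*

*Then the algorithm abstains with probability tending to zero. Uniformly over the list, $\theta(P^*)=\theta(P)+o(w/\sqrt n)$, and the half-length of (3) is $z(s_P+o_{\mathbb P}(w))/\sqrt n$.*

*If $N=1$ and $s_P/w$ is bounded away from zero, then $\sqrt n(\hat\theta-\theta(P))/s_P$ is asymptotically standard normal, and the coverage of $\theta(P)$ tends to $1-\delta$.*

For sub-exponential laws we can take $q=L$. Then $(nN)^{4/q}\le e^8$, and the condition becomes $p_{\rm eff}\le n/\mathrm{polylog}(np)$ for all entries at once. This covers the multivariate Laplace laws considered by Popordanoska et al. (2022). For a fixed $P$, any moment of order above four suffices.

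*Proof.* Normalize so that $\mu=0$, $M(\Sigma)=I$ and $w=1$. Minkowski's inequality in an eigenbasis of $\Sigma$ gives $\|\,\|X\|\,\|_q\le Kq\sqrt{p_{\rm eff}}$. The ball of radius $\tau\sqrt{p_{\rm eff}}\le\sqrt{\eta n}/3$ therefore has probability $1-o(1/n)$.

Apply Lemma 1 and the Bernstein bound behind (5) to $P$ conditioned on this ball. All block means and covariances, and those of the full sample, are uniformly within $o_{\mathbb P}(1)$ of $0$ and $\Sigma$. Thus step 1 passes with probability tending to one.

For $l\notin B$, the vector $u=u_\nu(\hat\Sigma_B)$ is, up to sign, independent of $X_l$. Markov's inequality gives
$$\Pr(|u^TX_l|>\tau\|u\|/4)\le(4Kq/\tau)^q\le\frac{(4K/L)^4}{nN}.$$
There are $O(L^3nN)$ such events, so step 2 also passes with probability tending to one.

Lemma 2(i) now gives $P(G)^n\to1$. Hence $P(G^c)=o(1/n)$, $P^*=P_G$ eventually, and the total variation distance between $P^n$ and $P_G^n$ tends to zero. By Lemma 1 the two covariances differ by $o(n^{-1/2})$. So do the parameters, which are locally Lipschitz with a constant depending only on $K$.

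By (7), (11) and the fourth-moment bound, $\|\psi-\psi_P\|_{L^2(P)}\to0$. Since $\psi_P$ is bounded in $L^{q_0/2}(P)$, conditioning on $G$ changes its variance by $o(1)$. Thus $s-s_P\to0$, and Proposition 2 gives the length. The summands of $S_n$ are bounded by $L^{-10}$, so Lindeberg's theorem gives the last assertion. ∎

### 5.2 Statistical test

By Theorem 1(a), testing the untrimmed hypothesis $\Theta_{jk}=0$ through a valid interval requires some assumption. After Theorem 2, that assumption only has to control the effect of the trimmed mass.

**Corollary 1.** *Run Algorithm 1 on a list of precision entries. Let $q>2$, $K\ge1$ and $\beta=K^2(\log(1/\delta)/n)^{1-2/q}\le1/4$. Reject $\Theta_{jk}=0$ when interval (3) is at distance more than $4\beta\hat w$ from zero. For all $n$, $p$ and all $P$ satisfying the moment condition of Lemma 1, the probability of any false rejection is at most $\delta$.*

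*Proof.* The proof of Theorem 2 shows that, with probability at least $1-\delta$, either the algorithm abstains, or all intervals cover the precision matrix $\Theta^*$ of $P^*$ and $2\hat w\ge(\Theta^*_{jj}\Theta^*_{kk})^{1/2}$. Lemma 1 gives $-2\beta\Theta^*\preceq\Theta-\Theta^*\preceq2\beta\Theta^*$. Hence $|\Theta_{jk}-\Theta^*_{jk}|\le4\beta\hat w$. ∎

For fixed $K$, $\delta$ and $q>4$, the added margin is $o(\hat w/\sqrt n)$.

## 6 Discussion and conclusions

Assuming only that a covariance exists, one can give confidence intervals for eigenvector and precision entries provided they may ignore a fraction $\log(1/\delta)/n$ of the population. No smaller constant works. At this fraction, finite-sample validity for every law is compatible with efficient length on light-tailed laws, with a sample size nearly linear in the dimension and a running time nearly linear in the sample size.

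The results have limitations. We did not optimize $C_0$, and the value given by the proof makes check (1) too strict for ordinary sample sizes. The contribution is therefore theoretical, and we report no experiments. Algorithm 1 may abstain on laws with only four moments, where the estimator of Chang and Kuchibhotla (2026) can remain asymptotically normal, and our dimension condition has more logarithmic factors than theirs. The algorithm also abstains near repeated eigenvalues. Whether efficient intervals exist at the critical fraction throughout the range $p=o(n)$ remains open.

## Appendix A Proof of Lemma 4

In case (P), $\|A^{-1}\|\le2$ on the complex ball. The identity $U(A')-U(A)=-A^{-1}EU(A')$ gives (6) with no remainder.

In case (E), let $v_0=v_i(\Sigma)$. Let $\Pi(A)$ be the Riesz projection for the circle of radius $1/(4L)$ about $\lambda_i(\Sigma)$. On this circle the resolvent of $\Sigma$ has norm at most $4L$. The Neumann series therefore gives $\|\Pi(A)-v_0v_0^T\|\le1/24$ on the complex ball. The required extension is
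$$\theta(A)=\frac{e_j^T\Pi(A)v_0}{(v_0^T\Pi(A)v_0)^{1/2}}.$$

For $A\in\mathcal B$, write $\lambda,v$ for the $i$th eigenpair, $H=(\lambda I-A)^+$ and $u=He_j$. Primes refer to $A'$. We have $\|H\|\le3L$ and $v^Tv'\ge1/2$. Put $h=\|EU(A')\|$, and let $O(\cdot)$ hide powers of $L$.

The eigenvector equation for $A'$ reads
$$(\lambda I-A)v'=Ev'-(\lambda'-\lambda)v'.$$
Taking the inner product with $v$, and separately applying $H$, we get
$$(\lambda'-\lambda)\,v^Tv'=v^TEv',\qquad v'-(v^Tv')v=HEv'-(\lambda'-\lambda)Hv'.$$
Thus $\lambda'-\lambda$, $v'-v$ and $Hv'$ are all $O(h)$, and $1-v^Tv'=O(h^2)$. Substituting back,
$$v'-v=HEv'+O(h^2),\qquad\lambda'-\lambda=v^TEv'+O(h^2).$$

Similarly,
$$(\lambda I-A)u'=e_j-\theta(A')v'+Eu'-(\lambda'-\lambda)u',\qquad v^Tu'=-(v'-v)^Tu'.$$
Applying $H$ to the first identity and using the second gives
$$u'-u=HEu'-\theta(A')Hv'-(\lambda'-\lambda)Hu'-v\,(v'-v)^Tu'.$$
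This is $O(h)$. Substituting once more,
$$u'-u=HEu'-\theta(A)H^2Ev'-(v^TEv')Hu-(u^THEv')\,v+O(h^2).$$
The leading terms of $u'-u$ and $v'-v$ are linear in $(Eu',Ev')$, with coefficients of norm $\lesssim1$ that depend only on $A$. They define $\mathcal L_A$. ∎

## Appendix B Proof of Lemma 5

Let $E_1$ denote integration over $X_1$ alone, and put $\chi=1+\|W^TX_1\|$. Since $\|\Sigma\|=1$, we have $E_1\chi^2\lesssim1$. Lemma 3 gives $\chi\le\sqrt n$, and so $\chi^{4/(r-2)}\le e$. By Hölder's inequality,
$$E_1[\Xi^2\chi^2]\le(E_1\Xi^r)^{2/r}\big(E_1\chi^{2r/(r-2)}\big)^{1-2/r}\lesssim(E_1\Xi^r)^{2/r}.$$
Adding the contribution of $\Omega^c$, the difference $\Delta=Z-Z'$ satisfies
$$\|(E_1\Delta^2)^{1/2}\|_r\lesssim\|\Xi\|_r+n^{-3},\qquad\|\Delta\|_r\le\sqrt n\,\|\Xi\|_r+n^{-3}.$$

Let $D_l$ be the Doob martingale differences of $Z$ for the natural filtration $(\mathcal F_l)$. The Burkholder–Rosenthal inequality (Hitczenko, 1990) states that
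$$\|Z-EZ\|_r\le Cr\Big(\Big\|\sum_lE[D_l^2\mid\mathcal F_{l-1}]\Big\|_{r/2}^{1/2}+\Big(\sum_l\|D_l\|_r^r\Big)^{1/r}\Big).$$
The variance of $Z$ given $X_2,\dots,X_b$ is at most $E_1\Delta^2$. Jensen's inequality and the symmetry of $Z$ therefore give
$$\|E[D_l^2\mid\mathcal F_{l-1}]\|_{r/2}\le\|E_1\Delta^2\|_{r/2},\qquad\|D_l\|_r\le2\|\Delta\|_r.$$
Since $b\le n$ and $b^{1/r}\le e$, the lemma follows. ∎
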